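# SOME INVERSE RESULTS FOR THE VARIANCE OF A DIRICHLET PROCESS

Claude

*Autonomous unpublished manuscript*

Let $V$ be the variance of a Dirichlet process on the real line with parameter $\alpha$. We ask whether the distribution of $V$ determines $\alpha$ up to translation and reflection, the total mass being given. Among finitely supported parameters it does, provided that at least one mass of $\alpha$ is not an integer. The proviso cannot be removed: for a set of sample sizes of density one, there are two samples without ties, not related by a translation or reflection, that have the same Bayesian bootstrap distribution of the variance. Almost every sample is nevertheless determined, even among arbitrary parameters with the same total mass. For absolutely continuous parameters, uniqueness fails on a weakly dense set.

*AMS 2020 subject classifications.* 62E10, 62G09, 60G57, 42A85.

*Key words and phrases.* Dirichlet process, distribution of the variance, Bayesian bootstrap, phase retrieval, monodromy.

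## 1. Introduction.

This paper studies what can be learned about the parameter $\alpha$ of a Dirichlet process $p$ [Ferguson (1973)] from the distribution of its variance $V=\int x^2p(dx)-W^2$, where $W=\int x\,p(dx)$. That distribution was obtained by Cifarelli and Melilli (2000), who related it to the difference of two independent copies of $W$. It does not change when $\alpha$ is translated or reflected. We call two parameters *congruent* if one is the image of the other under a map $x\mapsto c\pm x$, and *equivalent* if they have the same total mass and give the same distribution to $V$. The problem is whether equivalent parameters must be congruent.

Inverse problems in which the mean is available are well understood. For a given total mass, the law of $W$ determines $\alpha$ [Lijoi and Regazzini (2004)], and Gaffi, Lijoi and Prünster (2025) construct parameters with a prescribed law of $W$. Dolera and Favaro (2026) reconstruct $\alpha$ from the joint law of $(W,V)$. For the variance alone, the closest work is Epifani, Guglielmi and Melilli (2006), which we know only through its abstract and later accounts. They turn the relation of Cifarelli and Melilli into a stochastic equation and discuss the correspondence between the law of $V$ and the parameter for a given total mass.

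The Bayesian bootstrap of Rubin (1981) raises a concrete question that seems not to have been asked. The bootstrap distribution associated with a sample $x_1,\dots,x_n$ is that of a Dirichlet process with parameter $\sum\delta_{x_j}$, and we identify the sample with this measure. Formula (15) of Cifarelli and Melilli (2000) writes the density of $V$ as a sum over pairs of observations, in which each pair contributes a singularity at a quarter of its squared distance. Can the sample be read off this density? Not always. The two samples of size 20

$$
\begin{aligned}
&\{0,\dots,8\}\cup\{13,\dots,25\}\quad\text{with 7 and 20 deleted},\\
&\{0,\dots,8\}\cup\{13,\dots,25\}\quad\text{with 4 and 15 deleted}
\end{aligned}\tag{1}
$$

are equivalent and are not congruent. We construct such pairs for a set of sample sizes of density one (Theorem 3.2).

Our main result is that, for finitely supported parameters, this can happen only when all the masses are integers. Two finitely supported equivalent parameters are congruent as soon as one of their masses is not an integer, whatever the positions of the atoms (Theorem 3.1). We also show that a sample without ties can be equivalent only to another such sample, and that almost every sample is determined up to congruence among all parameters of the same total mass (Theorem 3.3). Finally, for every total mass, each member of a weakly dense set of absolutely continuous parameters is equivalent to infinitely many noncongruent ones (Theorem 3.4).

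The problem is one of phase retrieval, since the law of $V$ gives exactly the modulus of the characteristic function of $W$. Our counterexamples use two classical devices of that subject: reversing a convolution factor [Rosenblatt and Seymour (1982)] and reflecting complex zeros [Akutowicz (1956), Walther (1963)]. The difficulty is to apply them without leaving the class of Dirichlet means. For a sample, the density of $W$ is a B-spline [Curry and Schoenberg (1966)]. Beinert and Plonka (2017) proved that a spline is determined by its Fourier modulus, up to the trivial ambiguities, when its knot differences are distinct and a further generic condition holds. Theorem 3.1 concerns densities that are not splines and needs no genericity. Its proof uses the branching at the origin produced by a noninteger mass.

Section 2 collects the transforms we need and reduces the problem to phase retrieval. Section 3 contains the results and some examples. The longer analytic proofs are in Section 4.

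## 2. Preliminaries.

By a *parameter* we mean a finite measure $\alpha$ on $\mathbb R$ whose support contains at least two points and which satisfies $\int\log(1+x^2)\,\alpha(dx)<\infty$. Then $W$ and $V$ are almost surely finite [Feigin and Tweedie (1989)]. We write $a=\alpha(\mathbb R)$ and denote by $\tilde\alpha$ the image of $\alpha$ under $x\mapsto-x$.

If $I$ and $I'$ are disjoint intervals of positive $\alpha$-measure, then $V\ge p(I)p(I')\operatorname{dist}(I,I')^2$, and $p(I)p(I')$ exceeds any number below $1/4$ with positive probability. A variance is at most a quarter of the squared range, so

$$
\operatorname{ess\,sup}V=\tfrac14(\operatorname{diam}\operatorname{supp}\alpha)^2.\tag{2}
$$

In particular, a parameter equivalent to one with bounded support has bounded support too. In the rest of this section all supports are bounded.

**THEOREM 2.1** [Cifarelli and Regazzini (1990)]. *If $f$ is measurable and lies between two positive constants on the support of $\alpha$, then*

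$$
\mathrm E\Big(\int f\,dp\Big)^{-a}=\exp\Big\{-\int\log f\,d\alpha\Big\}.
$$

Let $\mathscr S$ be the Riemann surface of the logarithm, and put

$$
\varphi_\alpha(t)=\mathrm E(e^{tW}),\qquad \Phi_\alpha(t)=\frac{t^{a-1}\varphi_\alpha(t)}{\Gamma(a)},\qquad F_\alpha(z)=\exp\Big\{-\int\log(z-x)\,\alpha(dx)\Big\}.
$$

The function $\varphi_\alpha$ is entire, and $\Phi_\alpha$ is holomorphic on $\mathscr S$ with $\Phi_\alpha(te^{2\pi i})=e^{2\pi ia}\Phi_\alpha(t)$. The function $F_\alpha$ determines $\alpha$, because $-F_\alpha'/F_\alpha$ is its Cauchy transform. By Theorem 2.1, for $\operatorname{Re}z$ to the right of the support,

$$
F_\alpha(z)=\mathrm E(z-W)^{-a}=\int_0^\infty e^{-zt}\Phi_\alpha(t)\,dt.\tag{3}
$$

Let $H$ be a contour that comes down from $i\infty$ on the left of the support, passes below it and returns to $i\infty$ on its right. For $s>0$, $x$ in the convex hull of the support and $0<\arg t<\pi$, Hankel's formula reads

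$$
\frac1{2\pi i}\int_He^{tz}(z-x)^{-s}dz=\frac{e^{tx}t^{s-1}}{\Gamma(s)},\qquad -\frac{3\pi}2<\arg(z-x)<\frac\pi2 .\tag{4}
$$

With $F_\alpha$ continued along $H$ from the right of the support, (3) and (4) give

$$
\Phi_\alpha(t)=\frac1{2\pi i}\int_He^{tz}F_\alpha(z)\,dz,\qquad 0<\arg t<\pi.\tag{5}
$$

A representation of this type appears in Lijoi and Regazzini (2004), Section 7.

The next statement is formula (11) of Cifarelli and Melilli (2000), written with generating functions; see also Epifani, Guglielmi and Melilli (2006). We include a proof because we need it for every real $a>0$. As usual, $(a)_m=\Gamma(a+m)/\Gamma(a)$.

**PROPOSITION 2.1.** *For every complex $t$,*

$$
\varphi_\alpha(t)\varphi_\alpha(-t)=\sum_{m\ge0}\frac{\mathrm E(V^m)}{m!\,(a)_m}\,t^{2m}.\tag{6}
$$

*Hence two parameters with bounded support and the same total mass are equivalent if and only if $\varphi_\alpha(t)\varphi_\alpha(-t)=\varphi_\beta(t)\varphi_\beta(-t)$ for all $t$.*

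PROOF. For small real $u,v$, apply Theorem 2.1 to $1-ux$, to $1-vx$ and to their product. This gives

$$
\mathrm E(1-uW)^{-a}\;\mathrm E(1-vW)^{-a}=\mathrm E\{(1-uW)(1-vW)+uvV\}^{-a}.
$$

Comparing the coefficients of $u^jv^k$ and dividing by $(a)_j(a)_k$, we find

$$
\frac{\mathrm E(W^j)\,\mathrm E(W^k)}{j!\,k!}=\sum_{m\le\min(j,k)}\frac{(-1)^m\,\mathrm E(V^mW^{j+k-2m})}{m!\,(a)_m\,(j-m)!\,(k-m)!}.
$$

Multiply by $t^j(-t)^k$ and sum over $j,k$ to obtain (6). The last assertion follows because a bounded variable is determined in law by its moments. □

**LEMMA 2.1.** *Let $f_d$, with $d$ ranging over a finite set of real numbers, be holomorphic and of at most polynomial growth on the half-plane $\operatorname{Im}t\ge1$. If $\sum_de^{dt}f_d(t)=0$ there, then every $f_d$ vanishes identically.*

PROOF. Otherwise, take the largest $d$ with $f_d\not\equiv0$. Then $f_d(s+i)=O(e^{-cs})$ as $s\to+\infty$, for some $c>0$. For large $N$ the function $f(t)=t^{-N}f_d(t)$ is bounded on the half-plane, and $\int(1+s^2)^{-1}\log|f(s+i)|\,ds=-\infty$. This is impossible for a nonzero bounded holomorphic function [Koosis (1988), Chapter III]. □

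## 3. The main results.

When $\alpha$ has finite support, $\Phi_\alpha$ splits into one term for each atom. The following proposition, proved in Section 4.1, describes these terms.

**PROPOSITION 3.1.** *Let $\alpha$ be a parameter with finite support. With each atom $x$ of $\alpha$ one can associate a function $\Phi_{\alpha,x}$, holomorphic on $\mathscr S$, and constants $C_{\alpha,x}\ne0$ and $\lambda_{\alpha,x}$, such that:*

(i) $\Phi_\alpha=\sum_x\Phi_{\alpha,x}$;

(ii) $\Phi_{\alpha,x}(t)=C_{\alpha,x}\,e^{xt}\,t^{\alpha\{x\}-1}(1+o(1))$ *as $|t|\to\infty$, uniformly for $0\le\arg t\le\pi$;*

(iii) $\Phi_{\alpha,x}(te^{2\pi i})=\Phi_{\alpha,x}(t)+\lambda_{\alpha,x}\Phi_\alpha(t)$, *and $\lambda_{\alpha,x}=0$ if and only if $\alpha\{x\}$ is an integer.*

Going once around the origin therefore turns the equation of Proposition 2.1 into a second equation, which is nontrivial exactly when some mass is not an integer. The two equations together determine the parameter.

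**THEOREM 3.1.** *Let $\alpha$ and $\beta$ be finitely supported parameters with the same total mass and the same distribution of the variance. If at least one mass of $\alpha$ is not an integer, then $\alpha$ and $\beta$ are congruent.*

PROOF. By (2), we may translate $\alpha$ and $\beta$ so that both have their extreme atoms at $-h$ and $h$, with $h>0$. Since $\varphi_{\tilde\alpha}(t)=\varphi_\alpha(-t)$, Proposition 2.1 gives

$$
\Phi_\alpha\Phi_{\tilde\alpha}=\Phi_\beta\Phi_{\tilde\beta}.\tag{7}
$$

Consider the commutative ring of finite formal sums $\sum_xf_x[x]$, where $x\in\mathbb R$, the $f_x$ are meromorphic on $\mathscr S$, and $[x][y]=[x+y]$. It has no zero divisors, as one sees by looking at the terms with the largest $x$. For $\gamma\in\{\alpha,\tilde\alpha,\beta,\tilde\beta\}$ put

$$
R_\gamma=\sum_x\frac{\Phi_{\gamma,x}}{\Phi_\gamma}\,[x],\qquad \Lambda_\gamma=\sum_x\lambda_{\gamma,x}\,[x].
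$$

Expand both sides of (7) by (i), and group the products $\Phi_{\alpha,x}\Phi_{\tilde\alpha,y}$ and $\Phi_{\beta,x}\Phi_{\tilde\beta,y}$ according to the value $d$ of $x+y$. By (ii), each product is $e^{dt}$ times a function of polynomial growth on $\operatorname{Im}t\ge1$. Lemma 2.1 shows that the two sides agree group by group on that half-plane, and hence on $\mathscr S$. Dividing by the common value in (7), we obtain

$$
R_\alpha R_{\tilde\alpha}=R_\beta R_{\tilde\beta}.\tag{8}
$$

By (iii), the substitution $t\mapsto te^{2\pi i}$ changes each $R_\gamma$ into $e^{-2\pi ia}(R_\gamma+\Lambda_\gamma)$. Make this substitution in (8), cancel the constant factor and subtract (8). The result is

$$
R_\alpha\Lambda_{\tilde\alpha}+R_{\tilde\alpha}\Lambda_\alpha+\Lambda_\alpha\Lambda_{\tilde\alpha}=R_\beta\Lambda_{\tilde\beta}+R_{\tilde\beta}\Lambda_\beta+\Lambda_\beta\Lambda_{\tilde\beta}.\tag{9}
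$$

By (i) and (ii), as $|t|\to\infty$ each $R_\gamma$ tends coefficientwise to $[h]$ along $\arg t=0$, and to $[-h]$ along $\arg t=\pi$. Put

$$
\Delta_1=\Lambda_\alpha+\Lambda_{\tilde\alpha}-\Lambda_\beta-\Lambda_{\tilde\beta},\qquad\Delta_2=\Lambda_\alpha\Lambda_{\tilde\alpha}-\Lambda_\beta\Lambda_{\tilde\beta}.
$$

The two limits of (9) are $[h]\Delta_1+\Delta_2=0$ and $[-h]\Delta_1+\Delta_2=0$. As $[h]\ne[-h]$, they force $\Delta_1=\Delta_2=0$.

It now follows from (9) and (8) that the pairs

$$
(R_\alpha\Lambda_{\tilde\alpha},\;R_{\tilde\alpha}\Lambda_\alpha)\qquad\text{and}\qquad(R_\beta\Lambda_{\tilde\beta},\;R_{\tilde\beta}\Lambda_\beta)
$$

have the same sum and the same product. In a ring without zero divisors they must coincide up to order. Replacing $\beta$ by $\tilde\beta$ if necessary, we may assume that $R_\alpha\Lambda_{\tilde\alpha}=R_\beta\Lambda_{\tilde\beta}$. The limit along $\arg t=0$ gives $\Lambda_{\tilde\alpha}=\Lambda_{\tilde\beta}$. This element is nonzero by (iii), because $\tilde\alpha$ has a noninteger mass. Therefore $R_\alpha=R_\beta$.

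Thus $\alpha$ and $\beta$ have the same atoms, and $\Phi_{\beta,x}/\Phi_{\alpha,x}=\Phi_\beta/\Phi_\alpha$ for each atom $x$. By (ii), the left-hand side is asymptotic to a nonzero multiple of $t^{\beta\{x\}-\alpha\{x\}}$, so $\beta\{x\}-\alpha\{x\}$ does not depend on $x$. Since the total masses agree, $\alpha=\beta$. □

REMARK 3.1. The total mass has to be given. For every $c>0$, the parameters $c\delta_0+c\delta_1$ and $c\delta_0+(c+1)\delta_1$ both yield $\mathrm E(V^m)=(c)_m^2/(2c)_{2m}$.

REMARK 3.2. Let the prior parameter $\alpha$ be finitely supported. Suppose that the measure $\alpha^*$ formed by the fractional parts of its masses is not invariant under any reflection; in particular, $\alpha^*\neq0$. Then, among samples of a given size, the posterior distribution of $V$ determines the sample up to order. Indeed, by Theorem 3.1, two posterior parameters $\alpha+\sum\delta_{x_j}$ and $\alpha+\sum\delta_{y_j}$ with the same law of $V$ are related by an isometry. This isometry preserves $\alpha^*$, so it is the identity. The conclusion holds for priors of arbitrarily small total mass.

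We turn to the Bayesian bootstrap, where all the masses are integers and the second equation is lost. The next proposition produces two samples whose means are distributed as $W_0+B$ and $W_0+1-B$, with $B$ a Bernoulli variable independent of $W_0$.

**PROPOSITION 3.2.** *Let $l_1<u_1<l_2<u_2$ be integers, let $K$ be the set of integers in $[l_1,u_1]\cup[l_2,u_2]$, and put*

$$
L(z)=(z-l_1)(z-l_2),\qquad U(z)=(z-u_1)(z-u_2),\qquad S_\theta=\theta L+(1-\theta)U.
$$

*Suppose that, for some $\theta\in(0,1)$, the roots of $S_\theta$ and of $S_{1-\theta}$ are integers. Then the two samples obtained by deleting from $K$ the roots of $S_\theta$ and of $S_{1-\theta}$, respectively, have size $u_1-l_1+u_2-l_2$ and are equivalent. They are not congruent if $\theta\ne1/2$, $u_1-l_1\ne u_2-l_2$ and $l_2-u_1>2$.*

PROOF. The signs of $S_\theta$ at $l_1,u_1,l_2,u_2$ are $+,-,-,+$. So it has one root in each of $(l_1,u_1)$ and $(l_2,u_2)$, and the same holds for $S_{1-\theta}$. Call the two samples $\alpha_\theta$ and $\alpha_{1-\theta}$, and let $\alpha_0$ be the sample $K\setminus\{u_1,u_2\}$. All three have the stated size.

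Put $\Omega(z)=\prod_{j\in K}(z-j)$. The translate of $\alpha_0$ by 1 is $K\setminus\{l_1,l_2\}$, so $F_{\alpha_0}(z)=U(z)/\Omega(z)$ and $F_{\alpha_0}(z-1)=L(z)/\Omega(z)$. Hence

$$
F_{\alpha_\theta}(z)=\frac{S_\theta(z)}{\Omega(z)}=(1-\theta)F_{\alpha_0}(z)+\theta F_{\alpha_0}(z-1),
$$

and (3) gives $\varphi_{\alpha_\theta}(t)=(1-\theta+\theta e^t)\varphi_{\alpha_0}(t)$. The product $(1-\theta+\theta e^t)(1-\theta+\theta e^{-t})$ is unchanged when $\theta$ is replaced by $1-\theta$. The samples are therefore equivalent by Proposition 2.1.

Under the last three conditions the samples are distinct. Both have extreme points $l_1,u_2$ and the unique longest gap $(u_1,l_2)$. The reflection exchanging $l_1$ and $u_2$ does not preserve this gap, so they are not congruent. □

**THEOREM 3.2.** *Let $n,q,r$ be positive integers of the same parity such that*

$$
n^2+r^2=10q^2,\qquad 3r<n.\tag{10}
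$$

*From $\{0,\dots,(n+q)/2\}\cup\{(3n+q)/2,\dots,2n\}$ delete the two points $n-2q\pm r$ and $n+(5q\pm r)/2$, taking either both upper or both lower signs. The two resulting samples of size $n$ have the same Bayesian bootstrap distribution of the variance and are not congruent. The set of $n$ for which such $q$ and $r$ exist has natural density one.*

PROOF. Condition (10) implies $q<n$ and $n>3$. Take $l_1=0$, $u_1=(n+q)/2$, $l_2=(3n+q)/2$ and $u_2=2n$. For $\theta=\frac12\mp\frac{3r}{2n}$, the roots of $S_\theta$ have sum $2n+(q\pm3r)/2$ and product $(n+q)(n\pm3r)/2$. The two deleted points have the same sum, and by (10) twice their product is

$$
2n^2+nq-10q^2+r^2\pm3r(n+q)=(n+q)(n\pm3r).
$$

So they are the roots of $S_\theta$, and all the conditions of Proposition 3.2 hold.

For integers $u,v$ with $0<3v<u$, put

$$
n=3u^2+2uv-3v^2,\qquad q=u^2+v^2,\qquad r_0=u^2-6uv-v^2.
$$

These numbers have the same parity and satisfy $n^2+r_0^2=10q^2$, which also shows that $r_0\ne0$. Moreover, $n-3r_0=20uv>0$ and $n+3r_0=2(u-3v)(3u+v)>0$. Thus (10) holds with $r=|r_0|$. It then holds for every positive integer multiple of $(n,q,r)$.

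We now use a theorem of Hecke (1920); see also Coleman (1990). If a primitive integral binary quadratic form with nonsquare discriminant is positive on an open sector, then the primes it represents at integer points of that sector have positive lower density among all primes. The form $3u^2+2uv-3v^2$ is primitive, with discriminant 40. Hence the primes $\ell$ that it represents with $0<3v<u$ satisfy $\sum1/\ell=\infty$. The integers divisible by none of them have upper density at most $\prod(1-1/\ell)=0$. □

Such samples are exceptional, as the next theorem shows. No assumption is made in it on the form of the competing parameter. The proof is in Section 4.2.

**THEOREM 3.3.** *Let $\alpha=\sum_{j=1}^n\delta_{x_j}$, with $n\geq2$ distinct points $x_j$, and let $\beta$ be any parameter of total mass $n$ with the same distribution of the variance. Then:*

(a) *$\beta$ consists of $n$ distinct atoms of mass one.*

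(b) *If $x_2-x_1,\dots,x_n-x_1$ are linearly independent over $\mathbb Q$, as they are for Lebesgue almost every sample, then $\beta$ is congruent to $\alpha$.*

Once (a) is known, uniqueness for almost every sample also follows from Beinert and Plonka (2017), Theorem 4.1. The new point is (a).

Our last result, proved in Section 4.3, shows that finite support cannot be replaced by bounded support in Theorem 3.1, for any value of the total mass.

**THEOREM 3.4.** *Let $\alpha$ have density $\rho(x)=w(x)(1-x^2)^{-1/2}$ on $(-1,1)$, where $w$ is a polynomial that is positive on $[-1,1]$. Suppose that*

$$
\int\log\frac{1+x}{1-x}\,\alpha(dx)\ne\log\frac{w(-1)}{w(1)}.\tag{11}
$$

*Then there are pairwise noncongruent parameters $\alpha_1,\alpha_2,\dots$, all equivalent to $\alpha$, which have densities $\rho_m$ on $(-1,1)$ such that $\rho_m/\rho\to1$ uniformly.*

REMARK 3.3. Adding $\kappa x$ to $w$, with $|\kappa|$ small, preserves the total mass. As $\kappa$ increases, the left-hand side of (11) increases and the right-hand side decreases, so (11) fails for at most one $\kappa$. By polynomial approximation, the parameters of Theorem 3.4 with total mass $a$, together with their affine images, are weakly dense among all parameters with total mass $a$.

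REMARK 3.4. Two questions remain open. We have not classified the equivalent pairs with integer masses. We also do not know whether a finitely supported parameter other than a sample without ties can be equivalent to a parameter with infinite support.

We close the section with some examples.

EXAMPLE 3.1. Take $L(z)=z(z-13)$ and $U(z)=(z-8)(z-25)$. Then

$$
S_{3/10}(z)=(z-7)(z-20),\qquad S_{7/10}(z)=(z-4)(z-15),
$$

and Proposition 3.2 gives the pair (1). As a numerical check, in both samples the squared deviations from the mean add up to $1353.2$ and their fourth powers to $144475.664$. The sums of the cubed deviations are $-1411.92$ and $-2188.08$. The samples do not even have the same list of mutual distances: the distance 21 occurs five times in the first and four times in the second. We know of no smaller example.

EXAMPLE 3.2. The triple $(n,q,r)=(41,13,3)$ satisfies (10). The corresponding samples are obtained from $\{0,\dots,27\}\cup\{68,\dots,82\}$ by deleting either 18 and 75, or 12 and 72.

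EXAMPLE 3.3. Let $w(x)=a(1+\kappa x)/\pi$ with $|\kappa|<1$. The two sides of (11) are $2a\kappa$ and $\log\{(1-\kappa)/(1+\kappa)\}$, so Theorem 3.4 applies whenever $\kappa\ne0$.

For $\kappa=0$ we have, up to an affine map, the arcsine parameter of Example 3.5 in Cifarelli and Melilli (2000). This parameter is determined up to translation among all parameters of total mass $a$, by a standard argument. Here $W$ has density proportional to $(1-x^2)^{a-1/2}$, so $\varphi_\alpha(t)$ is a multiple of the Bessel function $t^{-a}I_a(t)$, whose zeros are purely imaginary. If $\beta$ is equivalent to $\alpha$, then $\varphi_\beta(t)\varphi_\beta(-t)=\varphi_\alpha(t)^2$. The zeros of $\varphi_\beta$ are symmetric under conjugation, so they are those of $\varphi_\alpha$, with the same multiplicities. Hadamard's factorization theorem gives $\varphi_\beta(t)=e^{ct}\varphi_\alpha(t)$ with $c$ real. Thus condition (11) cannot simply be omitted.

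## 4. The remaining proofs.

We omit the subscript $\alpha$ when no confusion can arise.

### 4.1. The proof of Proposition 3.1.

Let $x_1<\dots<x_k$ be the atoms and $a_1,\dots,a_k$ their masses. The construction is Laplace's classical method of loop integrals.

STEP 1. We define the terms and prove (i). Cut the plane along the vertical half-lines $x_j+i[0,\infty)$. On the cut plane let $F(z)=\prod_j(z-x_j)^{-a_j}$, with all arguments in $(-3\pi/2,\pi/2)$. Let $H_j$ be the loop that descends on the left of the $j$th cut, turns around $x_j$ counterclockwise and ascends on the right. Put

$$
\Phi_j(t)=\frac1{2\pi i}\int_{H_j}e^{tz}F(z)\,dz,\qquad0<\arg t<\pi.
$$

The integrand decays exponentially as $z$ goes upward in a vertical strip. So (5) and Cauchy's theorem give $\Phi=\sum_j\Phi_j$.

STEP 2. We prove (ii). All singular points of $F$ are real. Hence the two tails of $H_j$ can be tilted to any direction in the open upper half-plane, with $F$ continued analytically along them. This continues $\Phi_j$ to $-\pi/2<\arg t<3\pi/2$. Near $x_j$ we have $F(z)=(z-x_j)^{-a_j}G_j(z)$, with $G_j$ holomorphic and $G_j(x_j)\ne0$. Apply Watson's lemma for loop integrals [Olver (1974), Chapter 4] with the tails in the directions $3\pi/4$ and $\pi/4$, which together cover $0\le\arg t\le\pi$. We obtain (ii), with constant $G_j(x_j)/\Gamma(a_j)\ne0$.

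STEP 3. We continue $\Phi_j$ to $\mathscr S$ and prove (iii). Let $F_0$ be the branch of $F$ that is holomorphic in the upper half-plane and agrees with $F$ to the right of the last cut. Put $s_j=a_j+\dots+a_k$ and $s_{k+1}=0$. Then $F=e^{2\pi is_j}F_0$ just to the left of the $j$th cut, and $F=e^{2\pi is_{j+1}}F_0$ just to its right.

Fix $M>\max|x_j|$ and move both tails of $H_j$ onto the half-line from $iM$ to $i\infty$. What remains of $H_j$ is a bounded loop, whose contribution $E_j(t)$ is entire. Thus

$$
\Phi_j(t)=E_j(t)-\lambda_jJ(t),\tag{12}
$$

where

$$
\lambda_j=e^{2\pi is_j}-e^{2\pi is_{j+1}},\qquad J(t)=\frac1{2\pi i}\int_{iM}^{i\infty}e^{tz}F_0(z)\,dz.
$$

Clearly $\lambda_j=0$ if and only if $a_j$ is an integer.

The function $J$ continues to all of $\mathscr S$. When $\arg t$ increases by an angle $\omega$, we use the path that follows the circle $|z|=M$ clockwise from $iM$ through the angle $\omega$ and then goes radially to infinity, continuing $F_0$ along it. Take $\omega=2\pi$. The new path traversed backward, followed by the original path, is a deformation of the contour $H$ in (5). Hence $J(t)-J(te^{2\pi i})=\Phi(t)$, and (iii) follows from (12). □

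### 4.2. The proof of Theorem 3.3.

By (2), $\beta$ has bounded support. For $\gamma=\alpha,\beta$ put $g_\gamma(t)=t^{n-1}\varphi_\gamma(-it)/\Gamma(n)$. Proposition 2.1 gives $|g_\beta|=|g_\alpha|$ on the real line. Evaluating (5) by residues, we get

$$
\Phi_\alpha(t)=\sum_{j=1}^nc_je^{x_jt},\qquad c_j=\prod_{i\ne j}(x_j-x_i)^{-1}.\tag{13}
$$

So $g_\alpha(t)$ is a constant multiple of $\sum c_je^{-ix_jt}$.

STEP 1. We pass to a limit of translates of $g_\beta$. This function is entire of exponential type and bounded on $\mathbb R$. By Bernstein's inequality, its derivative is bounded on $\mathbb R$ too. By Dirichlet's approximation theorem, there are $\tau_m\to+\infty$ with $e^{ix_j\tau_m}\to1$ for every $j$. Along a subsequence, $g_\beta(\cdot+\tau_m)$ converges locally uniformly on $\mathbb R$ to a bounded function $g$, and $|g|=|g_\alpha|$.

STEP 2. Let $Z$ be the finite set of atoms of $\beta$ with mass at least one. We show that $g$ is a linear combination of the functions $e^{-ixt}$, $x\in Z$.

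Each point outside $Z$ lies in an open interval $I$ with $b:=\beta(I)<1$. For $s$ in a compact subset of $I$ and $\varepsilon>0$, Jensen's inequality gives

$$
|F_\beta(s+i\varepsilon)|\le C\exp\Big\{-\int_I\log|s-x|\,\beta(dx)\Big\}\le\frac Cb\int_I|s-x|^{-b}\beta(dx),
$$

where the last expression is read as $C$ if $b=0$. This bound is integrable in $s$. As $\varepsilon\downarrow0$, the modulus of $F_\beta(s+i\varepsilon)$ increases and its argument converges. Hence $F_\beta(\cdot+i\varepsilon)$ converges in $L^1_{\rm loc}(\mathbb R\setminus Z)$ to some function $f$.

For $\operatorname{Im}z>0$ we have $F_\beta(z)=\mathrm E(z-W)^{-n}=(-i)^n\int_0^\infty e^{izt}g_\beta(t)\,dt$. Let $\chi$ be smooth with compact support in $\mathbb R\setminus Z$, and put $\hat\chi(t)=\int e^{its}\chi(s)\,ds$. Letting $\varepsilon\downarrow0$, we obtain

$$
\int f(s)\chi(s)e^{-i\tau_ms}\,ds=(-i)^n\int_0^\infty g_\beta(t)\,\hat\chi(t-\tau_m)\,dt.
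$$

The left-hand side tends to zero by the Riemann–Lebesgue lemma, and the integral on the right tends to $\int g\hat\chi$. So the distribution $\chi\mapsto\int g\hat\chi$ is supported in $Z$. Therefore $g(t)=\sum_{x\in Z}P_x(t)e^{-ixt}$ with polynomials $P_x$, and these are constant because $g$ is bounded.

STEP 3. We prove (a). By the Vandermonde determinant, a nonzero combination of $|Z|$ distinct exponentials vanishes at the origin to order at most $|Z|-1$. But $|g(t)|=|g_\alpha(t)|\sim|t|^{n-1}/\Gamma(n)$ as $t\to0$. Hence $|Z|\ge n$. Since the total mass is $n$, the measure $\beta$ consists of exactly $n$ unit atoms $y_1,\dots,y_n$.

STEP 4. We prove (b). The $n(n-1)$ differences $x_i-x_j$, $i\neq j$, are distinct, so by (13) each occurs as an exponent in $\Phi_\alpha(t)\Phi_\alpha(-t)$. The analogous formula for $\beta$ has at most $n(n-1)$ nonzero exponents. Hence the two samples have the same set of differences.

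Translate $\beta$ so that $y_1=0$. The other $n-1$ points have the form $x_i-x_j$ with $i\neq j$, and any two of them differ by a number of the same form. By linear independence, $(x_i-x_j)-(x_k-x_l)$ has this form only if $i=k$ or $j=l$. If any two pairs in a family agree in some coordinate, then all of them agree in the same coordinate. So the support of $\beta$ is either $\{x_i-x_j:1\le j\le n\}$ for one $i$, or $\{x_i-x_j:1\le i\le n\}$ for one $j$. In both cases $\beta$ is congruent to $\alpha$. □

### 4.3. The proof of Theorem 3.4.

We reflect a distant pair of zeros of $\varphi$ and show that the effect on the parameter is small.

STEP 1. We describe $F$ near the support. Writing $w(x)=w(z)-\{w(z)-w(x)\}$, we find

$$
\frac{F'(z)}{F(z)}=-\int_{-1}^1\frac{\rho(x)}{z-x}\,dx=-\frac{\pi w(z)}{\sqrt{z^2-1}}+P(z),\tag{14}
$$

where $P$ is a polynomial. Hence $F$ extends continuously and without zeros to the closed upper half-plane, and likewise to the closed lower one. Near $\pm1$ it is a holomorphic function of $(z\mp1)^{1/2}$, and elsewhere its boundary values are analytic. On either side of the real axis, $F'$ is integrable over $[-2,2]$ and

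$$
|F'(x)/F(x)|\le C\rho(x),\qquad-1<x<1.\tag{15}
$$

STEP 2. We show that $\varphi$ has zeros $\zeta_m$ such that $\operatorname{Im}\zeta_m\to+\infty$ and $\operatorname{Re}\zeta_m$ tends to a finite nonzero limit.

In (5), let $H$ consist of the lower side of $[-2,2]$ and the two vertical half-lines above $\pm2$. Integration by parts gives $t\Phi(t)=-(2\pi i)^{-1}\int_He^{tz}F'(z)\,dz$. By (14), along $H$,

$$
F'(z)=A_+(z-1)^{-1/2}+A_-(z+1)^{-1/2}+N(z),\qquad|A_\pm|=\frac{\pi}{\sqrt2}\,w(\pm1)\,|F(\pm1)|.
$$

Here $N$ is continuous, and $N'$ is integrable on the segment and bounded on the half-lines. Use (4) for the first two terms and a further integration by parts for the third. As $\operatorname{Im}t\to+\infty$ with $\operatorname{Re}t$ bounded, we get

$$
t^{3/2}\Phi(t)=-\pi^{-1/2}(A_+e^t+A_-e^{-t})+O(|t|^{-1/2}).
$$

Condition (11) says exactly that $|A_+|\ne|A_-|$. The main term therefore has simple zeros $t_0+i\pi m$, with $\operatorname{Re}t_0=\frac12\log|A_-/A_+|\ne0$. By Rouché's theorem, $\varphi$ has zeros $\zeta_m=t_0+i\pi m+o(1)$ for all large $m$.

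STEP 3. We reflect the zeros $\zeta=\zeta_m$ and $\bar\zeta$, and estimate the change in $F$. Put

$$
\psi(t)=\varphi(t)\,\frac{(t+\zeta)(t+\bar\zeta)}{(t-\zeta)(t-\bar\zeta)}=\varphi(t)\Big\{1+\frac c{t-\zeta}+\frac{\bar c}{t-\bar\zeta}\Big\},\qquad c=\frac{2\zeta(\zeta+\bar\zeta)}{\zeta-\bar\zeta}.
$$

Then $\psi$ is entire, $\psi(0)=1$ and $\psi(t)\psi(-t)=\varphi(t)\varphi(-t)$. The constant $c$ stays bounded as $m\to\infty$.

Let $\xi$ be $\zeta$ or $\bar\zeta$. Since $\varphi(\xi)=0$, Fubini's theorem gives

$$
\frac{\varphi(t)}{t-\xi}=\int_{-1}^1e^{tx}\nu_\xi(x)\,dx,\qquad\nu_\xi(x)=\mathrm E\big(e^{\xi(W-x)}I_{\{W>x\}}\big).
$$

Consequently, for $\operatorname{Re}z>1$,

$$
F_\xi(z):=\int_0^\infty e^{-zt}\,\frac{\Phi(t)}{t-\xi}\,dt=\int_{-1}^1(z-x)^{-a}\nu_\xi(x)\,dx.\tag{16}
$$

The second expression continues $F_\xi$ to both open half-planes. It also shows that $F_\xi/F$ is holomorphic on the complement of $[-1,1]$ in the Riemann sphere, because $z^aF_\xi(z)$ and $z^aF(z)$ are holomorphic there and the latter has no zeros.

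The first expression in (16) gives $F_\xi'+\xi F_\xi=-F$. By Step 1, $F_\xi$ and $F_\xi'$ therefore extend continuously to each closed half-plane, and on either side of $[-1,1]$,

$$
F_\xi'(x)=e^{\xi(2-x)}F_\xi'(2)+\int_x^2e^{\xi(s-x)}F'(s)\,ds.
$$

Let $m\to\infty$. By (16), $F_\xi'(2)=O(1/|\operatorname{Im}\xi|)$. The integral tends to zero uniformly in $x$ by the Riemann–Lebesgue lemma, since the functions $s\mapsto I_{[x,2]}(s)e^{\sigma(s-x)}F'(s)$, with $|x|\le1$ and $\sigma$ in a compact real interval, form a compact subset of $L^1$. Thus $F_\xi'$, and with it $F_\xi=-(F+F_\xi')/\xi$, tends to zero uniformly on both sides of $[-1,1]$.

STEP 4. We show that $\psi$ comes from a parameter. Put $\eta=(cF_\zeta+\bar cF_{\bar\zeta})/F$, so that $F(1+\eta)$ is the Laplace transform of $t^{a-1}\psi(t)/\Gamma(a)$. The function $\eta$ is holomorphic off $[-1,1]$ and satisfies $\eta(\bar z)=\overline{\eta(z)}$ and $\eta(\infty)=\psi(0)-1=0$. By Step 3 and the maximum principle, $\eta\to0$ uniformly as $m\to\infty$. Moreover, by Step 3, (15) and the fact that $\rho$ is bounded away from zero,

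$$
\sup_{-1<x<1}\frac{|\eta'(x+i0)|}{\rho(x)}\to0.\tag{17}
$$

Take $m$ so large that $|\eta|<1/2$, and let $\vartheta(x)=\arg\{1+\eta(x+i0)\}$. This function is continuous on $[-1,1]$ and continuously differentiable inside. It vanishes at $\pm1$, because $\eta$ is real on the rest of the real axis. Cauchy's formula and an integration by parts give

$$
\log\{1+\eta(z)\}=\frac1\pi\int_{-1}^1\frac{\vartheta(x)}{x-z}\,dx=-\frac1\pi\int_{-1}^1\log(z-x)\,\vartheta'(x)\,dx.
$$

Put $\rho_m=\rho+\vartheta'/\pi$. By (17), $\rho_m/\rho\to1$ uniformly, so $\rho_m$ is positive for large $m$. Since $\int\vartheta'=0$, it is the density of a parameter $\alpha_m$ of total mass $a$. The last display says that $F_{\alpha_m}=F(1+\eta)$. By (3), $\varphi_{\alpha_m}=\psi$, and by Proposition 2.1, $\alpha_m$ is equivalent to $\alpha$.

For large $m$, the rational function $\varphi_{\alpha_m}/\varphi$ has poles exactly at $\zeta_m$ and $\bar\zeta_m$, so the $\alpha_m$ are distinct. A congruence class contains at most two measures with support $[-1,1]$. Hence a subsequence of the $\alpha_m$ is pairwise noncongruent. □
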